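\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\bbE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\bfe}{\mathbf e}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}
\newcommand{\cX}{\mathcal X}
\newcommand{\hcL}{\widehat{\mathcal L}}
\newcommand{\hcR}{\widehat{\mathcal R}}
\newcommand{\hmu}{\widehat\mu}
\newcommand{\Fvc}{\mathcal F_{\mathrm{vc}}}
\newcommand{\Fds}{\mathcal F_{\mathrm{ds}}}
\newcommand{\Llg}{\mathbb L_{\mathrm{lg}}}
\newcommand{\Ltd}{\mathbb L_{\mathrm{2d}}}

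\title{A Short Proof that Boosting with the Logistic Loss is Consistent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Telgarsky (2013) that early-stopped boosting with the logistic loss, or a similar Lipschitz loss, approaches the Bayes error almost surely, even with unconstrained steps and approximate selection of weak learners.

The proof rests on one observation: the training mistakes of an iterate supply the curvature needed to control its line search. As a result, no convex duality or weak learning rate is needed, separable and nonseparable distributions are treated together, and a single VC bound handles all randomness. The original argument tacitly takes the second derivative of the loss to be positive. A separate construction shows that the theorem becomes false if this condition is omitted.
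\end{abstract}

\section{Introduction}

Boosting builds a classifier by greedy coordinate descent on a convex empirical risk, with one coordinate for each weak learner. The exponential loss gives AdaBoost \citep{FS97}, which is consistent when stopped after $m^a$ rounds on $m$ examples, for any $a\in(0,1)$ \citep{BT07}.

The corresponding theorem for the logistic loss is due to \citet{T13}. Its main obstacle is the line search. The logistic loss is nearly linear far from the origin, so a step might be very long and yet gain very little, and such steps defeat the usual convergence arguments. Telgarsky overcomes this with two separate analyses. For separable distributions, he introduces a relaxed weak learning rate and proves a minimax theorem and a deviation bound for it. For nonseparable ones, he constructs a dual optimum by Fenchel duality in Banach spaces, transfers its properties to the sample by Rademacher bounds, and deduces that many examples have moderate margins. Those examples give the empirical risk its curvature.

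Examples with moderate margins can be found directly. A misclassified example has nonpositive margin, and few examples have very negative margin, because the empirical risk never exceeds its initial value. So an iterate with training error above $\epsilon$ has curvature, while an iterate with training error at most $\epsilon$ is already good enough.

\subsection{Outline}

The aim of this paper is to turn that observation into a complete proof of Telgarsky's consistency theorem, for the same algorithm, distributions, hypothesis classes and stopping rules. No result of his paper is used. His finite sample rates, which are separate statements, are not reproved.

Section~\ref{sec:notation} fixes the setting, and Section~\ref{sec:main} states the theorem. Its proof has a deterministic part (Section~\ref{sec:opt}) and a statistical part (Section~\ref{sec:stat}). These sections state and motivate the four ingredients, and Appendices~\ref{app:opt}--\ref{app:main} contain the entire proof, in about two pages. Section~\ref{sec:flat} and Appendix~\ref{app:flat} are not part of that proof; they examine losses whose second derivative vanishes somewhere.

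\subsection{Related Work}

Logistic boosting goes back to \citet{FHT00}, and its coordinate descent form was studied by \citet{CSS02}. \citet{ZY05} proved consistency for many losses under restrictions on the step sizes. Later work has addressed neighboring problems: \citet{TDS15} give norm-free generalization bounds for finite hypothesis classes, and \citet{BC17} prove consistency of gradient boosting with a strongly convex penalty. For the algorithm considered here, the closest work remains \citet{T13}, whose notation is retained.

Controlling unconstrained steps through a lower bound on the second derivative is an idea used by \citet{BRZ06} and \citet{BT07}. Deriving that bound from a set of examples with bounded margins is the approach of \citet{T13}. The new ingredient here is the choice of that set, namely the current iterate's own mistakes.

The remaining ingredients are adapted from earlier work. The sufficient decrease inequality in Lemma~\ref{lem:line} plays the role of the property $(\Gamma)$ used by \citet{GK09} to prove convergence of dual greedy algorithms in Banach spaces. The logarithmic telescoping of step sizes comes from \citet[proof of Lemma 4.2]{ZY05}. Weighing the growth of the norm against the decrease of the risk also underlies the analysis of AdaBoost by \citet{MRS13}.

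On the statistical side, the use of VC bounds for combinations of few weak learners follows \citet[Chapters 4 and 12]{SF12}. Lemma~\ref{lem:calib} is a calibration inequality of the kind developed by \citet{Z04} and \citet{BJM06}; a direct proof is included.

\section{Notation and Algorithm}
\label{sec:notation}

Examples are drawn independently from a probability measure $\mu$ on $\cX\times\{-1,+1\}$ with marginal $\mu^\cX$, and $\hmu$ is the empirical measure of the first $m$ of them. The class $\cH$ is always binary: it consists of measurable maps $h:\cX\to\{-1,+1\}$. As is customary, suprema over classes built from $\cH$ are assumed measurable.

\begin{definition}
Write $\cH\in\Fvc$ if $\cH$ has finite VC dimension. Write $\cH\in\Fds(\mu^\cX)$ if every bounded measurable function on $\cX$ is an $L^1(\mu^\cX)$ limit of elements of the linear span of $\cH$.
\end{definition}

Let $\Lambda$ be the set of finitely supported real weightings of $\cH$, and $\Lambda_T$ the subset with at most $T$ nonzero weights. The weighting $\bfe_h$ is the indicator of $h$. For $\lambda\in\Lambda$, put
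\[
(H\lambda)(x):=\sum_h\lambda(h)h(x),
\qquad
(A\lambda)(x,y):=-y(H\lambda)(x).
\]
Thus $|A\lambda|\le\|\lambda\|_1$ and $|A\bfe_h|=1$ everywhere. Brackets denote sets of examples, as in $[A\lambda>s]$.

\begin{definition}
The class $\Llg$ consists of the differentiable convex losses $\ell:\R\to[0,\infty)$ such that $0\le\ell'\le\beta_2$ for some finite $\beta_2$, the slope $\beta_1:=\ell'(0)$ is positive, and $\ell'$ is Lipschitz, with best constant $B_2$. The class $\Ltd$ consists of the twice continuously differentiable convex losses.
\end{definition}

Every $\ell\in\Llg$ has $\ell(0)>0$ and $B_2>0$. The logistic loss $\ln(1+e^z)$ lies in both classes and has $\ell''>0$ everywhere. The convex risks are
\[
\cL(A\lambda):=\int\ell(A\lambda)\,d\mu,\qquad
\hcL(A\lambda):=\int\ell(A\lambda)\,d\hmu,\qquad
\bar\cL:=\inf_{\lambda\in\Lambda}\cL(A\lambda).
\]
A function $f:\cX\to\R$ predicts $+1$ where $f\ge0$ and $-1$ elsewhere. The $\mu$-measure and $\hmu$-measure of its set of mistakes are $\cR(f)$ and $\hcR(f)$. The Bayes error $\cR_\star$ is the infimum of $\cR$ over measurable functions.

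\subsection{Algorithm}

The algorithm \textsc{boost} has parameters $a,\rho\in(0,1)$. It starts from $\lambda_0:=0$ and performs the following for $t=1,\dots,T$, where $T:=\lceil m^a\rceil$.
\begin{enumerate}
\item Choose $v_t\in\{\pm\bfe_h:h\in\cH\}$ so that the function $\phi_t(\alpha):=\hcL(A(\lambda_{t-1}+\alpha v_t))$ satisfies
\[
g_t:=-\phi_t'(0)\ \ge\ \rho\,\sup_{h\in\cH}\Big|\int\ell'(A\lambda_{t-1})\,(A\bfe_h)\,d\hmu\Big|.
\]
\item Let $\bar\alpha_t$ be a minimizer of $\phi_t$ on $[0,\infty)$, or $\infty$ if there is none. Choose $\alpha_t\ge0$ by any one of three rules.
\begin{description}
\item[Option 1.] $\alpha_t=\bar\alpha_t$, provided this is finite.
\item[Option 2.] $\alpha_t\in[g_t/B_2,\bar\alpha_t)$.
\item[Option 3.] The Wolfe conditions: $\phi_t(\alpha_t)\le\phi_t(0)-\alpha_tg_t/3$ and $\phi_t'(\alpha_t)\ge-g_t/2$.
\end{description}
\item Set $\lambda_t:=\lambda_{t-1}+\alpha_tv_t$.
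\end{enumerate}
The output $\hat\lambda_m$ is an iterate among $\lambda_1,\dots,\lambda_T$ minimizing $\hcR(H\lambda_t)$.

Write $\Delta_t:=\hcL(A\lambda_{t-1})-\hcL(A\lambda_t)$ for the progress in round $t$. Note that $0\le g_t\le\beta_2$ and, by linearity,
\begin{equation}
\label{eq:edge}
\Big|\int\ell'(A\lambda_{t-1})\,(A\lambda)\,d\hmu\Big|\le\frac{g_t\|\lambda\|_1}{\rho}
\qquad\text{for all }\lambda\in\Lambda.
\end{equation}

\section{Consistency Statement and Analysis Sketch}
\label{sec:main}

Every iterate combines at most $\lceil m^a\rceil$ weak learners, so its training error is close to its true error. Since the algorithm returns the iterate with the least training error, it suffices to exhibit one good iterate.

Fix a weighting $\bar\lambda$ with nearly optimal convex risk. On every sample, within a bounded number of rounds, the algorithm meets either an iterate with small training error, or an iterate of bounded norm whose empirical convex risk is nearly as small as that of $\bar\lambda$. The first kind is good outright. For the second kind, the norm bound does not grow with $m$, so the true convex risk is nearly optimal as well, and hence so is the classification error.

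\begin{theorem}[\citealp{T13}]
\label{thm:main}
Suppose $\ell\in\Llg\cap\Ltd$ has $\ell''>0$ on $[0,\infty)$. For every $\mu$, every $\cH\in\Fvc\cap\Fds(\mu^\cX)$ and all $a,\rho\in(0,1)$,
\[
\cR(H\hat\lambda_m)\to\cR_\star\qquad\text{almost surely as }m\to\infty,
\]
however the choices left open by \textsc{boost} are made.
\end{theorem}

\begin{remark}
Positivity of $\ell''$ does not appear in the printed statement of \citet[Section 3]{T13}, but his proof requires it. His Section 5 asserts that a multiple $B_1$ of $\inf_{|z|\le c}\ell''(z)$ is positive, and divides by it, where $c$ is unbounded as $\mu$ varies. Theorem~\ref{thm:counter} below shows that the statement is false without this tacit hypothesis. His separable case does not use the hypothesis, and Proposition~\ref{prop:flat} recovers that case without it too.
\end{remark}

\section{Optimization Guarantees}
\label{sec:opt}

The main guarantee involves no probability, and its constants do not depend on the sample or on its size.

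\begin{proposition}
\label{prop:opt}
Let $\ell$ be as in Theorem~\ref{thm:main}, let $\epsilon>0$, and let $\bar\lambda\in\Lambda$. There are $N$ and $S\ge\|\bar\lambda\|_1$, depending only on $\ell$, $\rho$, $\epsilon$ and $\|\bar\lambda\|_1$, such that every run with $T\ge N$ has an iterate $\lambda_t$, $1\le t\le N$, satisfying one of the following.
\begin{enumerate}
\item[(i)] $\hcR(H\lambda_t)\le\epsilon$.
\item[(ii)] $\hcL(A\lambda_t)\le\hcL(A\bar\lambda)+\epsilon$ and $\|\lambda_t\|_1\le S$.
\end{enumerate}
\end{proposition}

\subsection{Curvature from Mistakes}

The initial slope predicts that a step will gain $\alpha_tg_t$. A Wolfe step achieves a third of this by definition. The other steps also achieve a fixed fraction, as long as they arrive at an iterate that makes mistakes.

\begin{lemma}
\label{lem:line}
Let $\ell\in\Llg$ and $\epsilon>0$, and set $c:=2\ell(0)/(\beta_1\epsilon)$. The following hold on every sample and in every round $t$.
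\begin{enumerate}
\item $\Delta_t\ge0$ and $\alpha_t\ge g_t/(2B_2)$.
\item If $\hcR(H\lambda_t)>\epsilon$, then $\hmu([0\le A\lambda_t\le c])>\epsilon/2$.
\item If $\hcR(H\lambda_t)>\epsilon$, and $\ell\in\Ltd$ has $\ell''>0$ on $[0,c]$, then $\Delta_t\ge\kappa\alpha_tg_t$, where $\kappa>0$ depends only on $\ell$ and $\epsilon$.
\end{enumerate}
\end{lemma}

Curvature is used only near the \emph{end} of the step. Under options 1 and 2 the slope is nonpositive there, so a short stretch of curvature forces it to be well below zero throughout the first half of the step, however long the step is.

\subsection{Proof Sketch of Proposition~\ref{prop:opt}}

Let $S_t$ be the distance traveled so far, plus a constant. While the risk exceeds that of $\bar\lambda$ by $\epsilon$, convexity keeps $g_tS_{t-1}$ bounded away from zero. The first part of Lemma~\ref{lem:line} then makes $S_t^2$ grow by a constant in each round. The third part bounds the growth of $\ln S_t$ by a multiple of the decrease in risk, which totals at most $\ell(0)$. So $S_t$ stays bounded, and this phase ends after boundedly many rounds.

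\section{Statistical Guarantees}
\label{sec:stat}

One random variable controls the deviations of both risks. Let $\cC_T$ consist of the mistake sets of the predictors $H\lambda$, together with the sets $[A\lambda>s]$, for $\lambda\in\Lambda_T$ and $s\in\R$. With $T=\lceil m^a\rceil$, define
\[
D_m:=\sup_{C\in\cC_T}|\hmu(C)-\mu(C)|.
\]

\begin{lemma}
\label{lem:dev}
If $\ell\in\Llg$ and $\cH\in\Fvc$, then $D_m\to0$ almost surely, and every $\lambda\in\Lambda_T$ satisfies
\[
|\hcR(H\lambda)-\cR(H\lambda)|\le D_m,
\qquad
|\hcL(A\lambda)-\cL(A\lambda)|\le2\beta_2\|\lambda\|_1D_m.
\]
\end{lemma}

The density assumption enters when convex risk is converted into classification error.

\begin{lemma}
\label{lem:calib}
If $\ell\in\Llg$ and $\cH\in\Fds(\mu^\cX)$, then every $\lambda\in\Lambda$ satisfies
\[
\cL(A\lambda)-\bar\cL\ \ge\ \frac{\beta_1^2}{2B_2}\big(\cR(H\lambda)-\cR_\star\big)^2.
\]
\end{lemma}

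\section{The Flat Case ($\ell''$ May Vanish)}
\label{sec:flat}

The curvature hypothesis can be weakened or removed in several situations.

\begin{proposition}
\label{prop:flat}
Let $\mu,\cH,a,\rho$ be as in Theorem~\ref{thm:main}, and let $\ell\in\Llg$. Each of the following conditions suffices for the conclusion of that theorem.
\begin{enumerate}
\item Every step uses option 3.
\item $\cR_\star>0$, and $\ell\in\Ltd$ has $\ell''>0$ on $[0,\,4\ell(0)/(\beta_1\cR_\star)]$.
\item $\cR_\star=0$. (This includes the separable case $\bar\cL=0$.)
\end{enumerate}
\end{proposition}

It cannot be removed in general.

\begin{theorem}
\label{thm:counter}
There exist $\ell\in\Llg\cap\Ltd$ with $\lim_{z\to-\infty}\ell(z)=0$, a distribution $\mu$, a class $\cH\in\Fvc\cap\Fds(\mu^\cX)$, a parameter $\rho\in(0,1)$ and a fixed sequence $\lambda_1,\lambda_2,\dots$ with these properties.
\begin{enumerate}
\item $\cR(H\lambda_t)\ge\cR_\star+1/144$ for all $t\ge1$.
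\item Almost surely, for all large $m$, the first $\lceil m^{1/3}\rceil$ terms form a valid run of \textsc{boost}.
\end{enumerate}
\end{theorem}

The construction uses steps that start steeply and then flatten almost at once, so the third part of Lemma~\ref{lem:line} fails. At negligible cost in risk, these steps rearrange the mistakes into ever finer patterns, which the weak learners can barely detect. The example uses option 2 and a small $\rho$; it makes no claim about runs that use only exact line search.

\appendix

\section{Deferred Material from Section~\ref{sec:opt}}
\label{app:opt}

\begin{proof}[Proof of Lemma~\ref{lem:line}]
\emph{Part 1.} Under options 1 and 2, convexity gives $\phi_t'\le0$ on $[0,\alpha_t]$, and under option 3, $\Delta_t\ge\alpha_tg_t/3$. So $\Delta_t\ge0$. Options 1 and 3 raise the $B_2$-Lipschitz function $\phi_t'$ from $-g_t$ to at least $-g_t/2$, which requires $\alpha_t\ge g_t/(2B_2)$. Option 2 satisfies this bound by definition.

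\emph{Part 2.} Part 1 gives $\hcL(A\lambda_t)\le\ell(0)$. Since $\ell(z)\ge\max\{0,\beta_1z\}$, Markov's inequality yields
\[
\hmu([A\lambda_t>c])\le\frac{\ell(0)}{\beta_1c}=\frac\epsilon2.
\]
Every mistake lies in $[A\lambda_t\ge0]$, and the claim follows.

\emph{Part 3.} By continuity, choose $\theta\in(0,1/(4B_2)]$ and $b>0$ so that $\ell''\ge b$ on $[-\theta\beta_2,\,c+\theta\beta_2]$, and set $\kappa:=\min\{1/3,\ b\epsilon\theta/4\}$. Only options 1 and 2 need an argument. For $\alpha\in[\alpha_t-\theta g_t,\alpha_t]$, the function $A(\lambda_{t-1}+\alpha v_t)$ is within $\theta\beta_2$ of $A\lambda_t$ everywhere. Since $(Av_t)^2=1$, part 2 gives
\[
\phi_t''(\alpha)=\int\ell''\big(A(\lambda_{t-1}+\alpha v_t)\big)\,d\hmu\ \ge\ \frac{b\epsilon}2.
\]
As $\phi_t'(\alpha_t)\le0$, it follows that $\phi_t'(\alpha_t-\theta g_t)\le-b\epsilon\theta g_t/2$. By part 1, $\theta g_t\le\alpha_t/2$. So the nondecreasing function $\phi_t'$ is at most $-b\epsilon\theta g_t/2$ on $[0,\alpha_t/2]$, and it is at most $0$ on $[\alpha_t/2,\alpha_t]$. Integrating gives $\Delta_t\ge b\epsilon\theta\alpha_tg_t/4$.
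\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:opt}]
With $c$ and $\kappa$ from Lemma~\ref{lem:line}, put
\[
S_t:=\|\bar\lambda\|_1+c+\sum_{j=2}^t\alpha_j,
\qquad
S:=\big(\|\bar\lambda\|_1+c\big)\exp\Big(\frac{\ell(0)}{\kappa\rho\epsilon}\Big),
\]
and fix an integer $N>1+B_2S^2/(\rho\epsilon)$. Suppose (i) fails for all $1\le t\le N$. Since $|A\lambda_1|=\alpha_1$ everywhere, part 2 of the lemma gives $\alpha_1\le c$. Hence $\|\lambda_t\|_1+\|\bar\lambda\|_1\le S_t$ for $t\ge1$.

Let $n$ be the first index in $\{1,\dots,N\}$ with $\hcL(A\lambda_n)\le\hcL(A\bar\lambda)+\epsilon$, or $n:=N$ if there is none. For $2\le t\le n$, convexity and \eqref{eq:edge} give
\[
\epsilon<\hcL(A\lambda_{t-1})-\hcL(A\bar\lambda)
\le\int\ell'(A\lambda_{t-1})\,A(\lambda_{t-1}-\bar\lambda)\,d\hmu
\le\frac{g_tS_{t-1}}\rho.
\]
Combining this with parts 3 and 1 of the lemma, respectively,
\[
\ln\frac{S_t}{S_{t-1}}\le\frac{\alpha_t}{S_{t-1}}\le\frac{\alpha_tg_t}{\rho\epsilon}\le\frac{\Delta_t}{\kappa\rho\epsilon},
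\qquad
S_t^2-S_{t-1}^2\ge2\alpha_tS_{t-1}\ge\frac{g_tS_{t-1}}{B_2}\ge\frac{\rho\epsilon}{B_2}.
\]
Sum both over $2\le t\le n$. Since $\sum_t\Delta_t\le\ell(0)$, the first sum gives $S_n\le S$. The second then gives $n-1\le B_2S^2/(\rho\epsilon)$. Thus $n<N$, and $\lambda_n$ satisfies (ii).
\end{proof}

\section{Deferred Material from Section~\ref{sec:stat}}
\label{app:stat}

Three standard facts are used \citep[Chapters 12 and 13]{DGL96}. A class of VC dimension $V$ has at most $(m+1)^V$ traces on $m$ points (Sauer's lemma). Affine halfspaces in $\R^T$ have VC dimension $T+1$. Finally, if a class of sets $\cC$ has at most $M$ traces on any $m$ points, then the VC inequality states that
\begin{equation}
\label{eq:vc}
\Pr\Big[\sup_{C\in\cC}|\hmu(C)-\mu(C)|>u\Big]\le8Me^{-mu^2/32}
\qquad\text{for all }u>0.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:dev}]
Let $V$ be the VC dimension of $\cH$, and fix $m$ examples $(x_i,y_i)$. A tuple $(h_1,\dots,h_T)\in\cH^T$ has at most $(m+1)^{VT}$ possible restrictions to them. Fix one restriction, and let $\lambda$ be supported on the tuple. The trace of $[A\lambda>s]$ is cut from the points $(-y_ih_j(x_i))_{j\le T}\in\R^T$ by a halfspace. The trace of the mistake set is determined by that of $[H\lambda<0]$, which is cut from the points $(h_j(x_i))_{j\le T}$ by a halfspace. So the number of traces of $\cC_T$ is at most
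\[
2(m+1)^{VT+T+1}=e^{o(m)}.
\]
The bound \eqref{eq:vc} is therefore summable in $m$ for every $u>0$, and Borel--Cantelli gives $D_m\to0$ almost surely.

The bound on $|\hcR-\cR|$ holds by the definition of $D_m$. For the convex risk, put $r:=\|\lambda\|_1$ and integrate the identity
\[
\ell(A\lambda)=\ell(-r)+\int_{-r}^r\ell'(s)\,\one[A\lambda>s]\,ds
\]
against $\hmu-\mu$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:calib}]
Let $f:=H\lambda$ and $\xi(x):=\bbE[y\mid x]$, and let $W\subseteq\cX$ be the set where $f$ and $\xi$ predict different labels. Then $\cR(f)-\cR_\star=\int_W|\xi|\,d\mu^\cX$, and $\xi f\le0$ on $W$. Let $\tilde f$ equal $\beta_1\xi/B_2$ on $W$ and $f$ elsewhere. The inequalities
\[
\ell(0)+\beta_1z\le\ell(z)\le\ell(0)+\beta_1z+B_2z^2/2
\]
show that, for $x\in W$,
\[
\bbE[\ell(-yf(x))\mid x]\ge\ell(0),
\qquad
\bbE[\ell(-y\tilde f(x))\mid x]\le\ell(0)-\frac{\beta_1^2\xi(x)^2}{2B_2}.
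\]
The function $\tilde f$ is bounded, so it is an $L^1$ limit of elements of the span of $\cH$. Since $\ell$ is Lipschitz, the convex risk of $\tilde f$ is at least $\bar\cL$. With Jensen's inequality, this gives
\[
\cL(A\lambda)-\bar\cL\ge\frac{\beta_1^2}{2B_2}\int_W\xi^2\,d\mu^\cX
\ge\frac{\beta_1^2}{2B_2}\Big(\int_W|\xi|\,d\mu^\cX\Big)^2.
\qedhere
\]
\end{proof}

\section{Proof of Consistency}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the almost sure event that $D_m\to0$. Given $\epsilon>0$, choose $\bar\lambda\in\Lambda$ with $\cL(A\bar\lambda)\le\bar\cL+\epsilon$, and take $N$ and $S$ from Proposition~\ref{prop:opt}. For all large $m$,
\[
T\ge N,\qquad\bar\lambda\in\Lambda_T,\qquad D_m\le\epsilon,\qquad2\beta_2SD_m\le\epsilon.
\]
Let $\lambda_t$ be the iterate provided by the proposition. By Lemma~\ref{lem:dev} and the choice of $\hat\lambda_m$,
\[
\cR(H\hat\lambda_m)\le\hcR(H\lambda_t)+\epsilon\le\cR(H\lambda_t)+2\epsilon.
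\]
In case (i), this gives $\cR(H\hat\lambda_m)\le2\epsilon$. In case (ii), Lemma~\ref{lem:dev} applied to $\lambda_t$ and $\bar\lambda$ gives $\cL(A\lambda_t)\le\bar\cL+4\epsilon$, and Lemma~\ref{lem:calib} then bounds $\cR(H\lambda_t)$. In both cases,
\[
\cR_\star\le\cR(H\hat\lambda_m)\le\cR_\star+\frac{\sqrt{8B_2\epsilon}}{\beta_1}+2\epsilon.
\]
Since $\epsilon$ was arbitrary, the theorem follows.
\end{proof}

\section{Deferred Material from Section~\ref{sec:flat}}
\label{app:flat}

Nothing in this appendix is needed for Theorem~\ref{thm:main}.

\subsection{Proof of Proposition~\ref{prop:flat}}

\emph{Condition 1.} The second derivative was used only in part 3 of Lemma~\ref{lem:line}. Wolfe steps satisfy the conclusion of that part with $\kappa=1/3$.

\emph{Condition 2.} By Lemma~\ref{lem:dev}, almost surely every iterate has $\hcR(H\lambda_t)>\cR_\star/2$ once $m$ is large. In the proof of Proposition~\ref{prop:opt}, take $c$ and $\kappa$ from Lemma~\ref{lem:line} with $\cR_\star/2$ in place of $\epsilon$. That proof then yields (ii), and Appendix~\ref{app:main} applies unchanged.

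\emph{Condition 3.} Every step has $\Delta_t\ge g_t^2/(6B_2)$. For option 3 this follows from part 1 of Lemma~\ref{lem:line}. For options 1 and 2, $\alpha_t\ge g_t/B_2$, so $\phi_t(\alpha_t)\le\phi_t(g_t/B_2)\le\phi_t(0)-g_t^2/(2B_2)$. Hence some $t\in\{2,\dots,T\}$ has $g_t^2\le6B_2\ell(0)/(T-1)$.

Since $\cR_\star=0$, the label is almost surely a function of $x$. Given $\epsilon>0$, density therefore provides $\bar\lambda$ with $\int|1+A\bar\lambda|\,d\mu\le\epsilon$. Writing $1=(1+A\bar\lambda)-A\bar\lambda$ and using \eqref{eq:edge},
\[
\beta_1\hcR(H\hat\lambda_m)\le\beta_1\hcR(H\lambda_{t-1})
\le\int\ell'(A\lambda_{t-1})\,d\hmu
\le\beta_2\int|1+A\bar\lambda|\,d\hmu+\frac{g_t\|\bar\lambda\|_1}\rho.
\]
The strong law and Lemma~\ref{lem:dev} give $\limsup_m\cR(H\hat\lambda_m)\le\beta_2\epsilon/\beta_1$ almost surely. Now let $\epsilon\to0$ along a sequence. Lastly, $\bar\cL=0$ implies $\cR_\star=0$ because $\ell(0)\cR(H\lambda)\le\cL(A\lambda)$. \qed

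\subsection{Proof of Theorem~\ref{thm:counter}}

A sequence of steps is first built for $\mu$, and then shown to be valid for $\hmu$. Throughout, $f$ is the current predictor, $k_0$ is a sufficiently large integer, and the constants in $\cO(\cdot)$ depend only on $\ell$.

\paragraph{The instance.}
Choose $\ell$ with $\ell(z)=|z|^{-1/7}$ for $z\le-8$, and with a positive, nondecreasing, continuously differentiable derivative satisfying
\[
\ell'=1\text{ on }[-7,-1],\quad
\ell'=2\text{ on }[1,6],\quad
\ell'(6+s)=2+3s^2\text{ for }s\in[0,1],\quad
\ell'=6\text{ on }[8,\infty).
\]
Then $\ell\in\Llg\cap\Ltd$ and $B_2\ge6$. Let $\cX:=\R$, and give probability $1/4$ to each of four parts:
\begin{itemize}
\item the \emph{bulk} $[0,1)$, with uniform marginal and $\Pr[y=1\mid x]=5/9$;
\item the \emph{circle} $[1,2)$, with uniform marginal and $y=1$ (arcs are taken modulo $1$);
\item two \emph{atoms}, $x=2$ and $x=3$, each with $\Pr[y=1\mid x]=2/3$.
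\end{itemize}
Let $\cH$ consist of the binary functions that are constant on each part of some partition of $\R$ into at most $K:=3^{9k_0}+10$ intervals. It has VC dimension $K$. Its span contains the indicator of every interval, and so is dense. Every direction used below belongs to $\cH$.

The conditional risks on the bulk and on the atoms are $F(u):=\frac59\ell(-u)+\frac49\ell(u)$ and $G(u):=\frac23\ell(-u)+\frac13\ell(u)$. They satisfy
\[
F'=\tfrac13\text{ on }[1,6],\quad
F'=-\tfrac23\text{ on }[-6,-1],\quad
G'=0\text{ on }[1,6],\quad
G'(6+s)=s^2\text{ for }s\in[0,1].
\]
On the bulk, let the pattern $p_k(x)$ be $-4$ if the $9k$-th ternary digit of $x$ is $0$, and $+4$ otherwise. For any constant $|w|\le1$, the mean of $F'(p_k+w)$ over a period is $0$, and the mean of $F(p_k+w)$ is $\bar F:=\frac13F(-4)+\frac23F(4)$. Up to an additive constant, four times the convex risk of $f$ is
\[
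\Phi:=\int_0^1\big(F(f)-\bar F\big)\,dx+\int_1^2\ell(-f)\,dx+\sum_{x\in\{2,3\}}\big(G(f(x))-G(6)\big).
\]
The \emph{slope} of a step will mean the derivative of $\Phi$ in its direction.

\paragraph{Moves on the bulk and the atoms.}
After an opening described below, the sequence proceeds in stages $k=k_0+1,k_0+2,\dots$. Stage $k$ changes $f$ on the bulk from $p_{k-1}$ to $p_k$. With $q:=3^{-k}$, it uses \emph{short} steps of length $q^4$ and \emph{long} steps of length $q^2$.

The stage begins with an even number of short steps, at most $2q^{-4}$. These move the whole bulk alternately up and down, and bring the values at the atoms to $6$ and $6+q^4-q^2$ without leaving $[1,6]$. This is possible because each atom starts at $4$ or at its target for the previous stage, so it must travel an even multiple of $q^4$, at most $2$. An atom that arrives early alternates down and up.

Next divide the bulk into cells of length $q^9$. The two patterns differ on a fraction $4/9$ of the cells, and these are treated from left to right. For such a cell $I$, let $\sigma$ be the sign of $p_k$ on $I$, and repeat the following cycle $4q^{-2}$ times.
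\[
\begin{array}{c|c|c}
\text{step length}&\text{direction on the bulk}&(f(2)-6,\ f(3)-6)\text{ after the step}\\\hline
q^4&\sigma&(q^4,\ -q^2)\\
q^2&\sigma&(q^4-q^2,\ 0)\\
q^4&-\sigma&(-q^2,\ q^4)\\
q^2&\sigma\text{ on }I,\ -\sigma\text{ elsewhere}&(0,\ q^4-q^2)
\end{array}
\]
Each cycle restores the atoms and adds $2\sigma q^2\one_I$ on the bulk, so the repetitions flip the cell from $-4\sigma$ to $4\sigma$. The stage has $\frac{64}9q^{-11}+\cO(q^{-4})$ steps, a number between $7q^{-11}$ and $8q^{-11}$.

At every moment of the stage, including during a step, $f$ has the following form on the bulk outside one cell: it is $p_k+w$ to the left of the cell and $p_{k-1}+w$ to the right, for a constant $|w|\le1$. Both patterns have period $\cO(q^9)$. Hence, for every interval $J\subseteq[0,1)$,
\begin{equation}
\label{eq:bulk}
\int_JF'(f)\,dx=\cO(q^9),\qquad
\int_0^1\big(F(f)-\bar F\big)\,dx=\cO(q^9),\qquad
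\int_0^1F''(f)\,dx=\cO(q^9).
\end{equation}

The moves on the circle will be chosen so that each step of stage $k$ lowers $\Phi$ by exactly $2q^{12}$. Let $E$ be the total of these scheduled decreases over all stages, so $E=\cO(3^{-k_0})$. Before any step of stage $k$, the decreases still scheduled total between $7q$ and $24q$.

\paragraph{The opening.}
From $f=0$, take a step of length $4$ in the direction equal to $p_{k_0}/4$ on the bulk and $+1$ elsewhere. Its final slope is $\frac49-1<0$. Then take an even number of steps, of a common length in $[1,2]$, that move the circle up and everything else alternately up and down. Choose their number and length so that the circle ends at height $E^{-7}$. Only the circle contributes to their slopes, which are therefore negative. At the end of the opening, $\Phi=E$.

At every iterate of the opening and of the stages, $f<0$ on at least a quarter of the bulk. The excess classification error is thus at least $\frac14\cdot\frac14\cdot\frac19=\frac1{144}$, which is the first claim.

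\paragraph{Moves on the circle.}
Each step of a stage moves a half-open arc up and its complement down. The arc starts where the previous arc used with the same step length ended, or anywhere if there was none. The arcs for one step length thus wind around the circle, and the numbers of times they cover any two points differ by at most one. All step lengths in the stages are powers of $1/3$, so after each step the oscillation of $f$ on the circle is at most $2\sum_{j\ge1}3^{-j}=1$.

The length of each arc is chosen inductively. Suppose all earlier steps achieved their scheduled decrease, so that $7q\le\Phi\le24q$. By \eqref{eq:bulk}, the quantity $U:=\int_1^2\ell(-f)\,dx$ equals $\Phi+\cO(q^9)$. Since $\ell$ is strictly increasing, $U^{-7}$ lies between the extreme values of $f$ on the circle. Whichever arc is used, $|f-U^{-7}|\le2$ on the circle throughout the next step. Consequently, on the circle,
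\begin{equation}
\label{eq:circle}
10q^8\le\ell'(-f)=\tfrac17f^{-8/7}=\cO(q^8),
\qquad
\ell''(-f)=\cO(q^{15}).
\end{equation}
The bulk and the atoms contribute at most $q^8+\cO(q^9)$ in absolute value to the slope. So the empty arc raises $\Phi$, while the full circle lowers it by at least $8q^8\cdot q^4$. By continuity, some arc lowers it by exactly $2q^{12}$. This completes the definition of the sequence.

\paragraph{Slopes.}
By \eqref{eq:bulk} and \eqref{eq:circle}, the joint contribution of the bulk and the circle to the slope varies by $\cO(q^{11})$ during a step. In a short step, the slope has average $-2q^8$ and rises by at most $q^8+\cO(q^{11})$. In a long step, the contribution of the atoms rises from $-q^8$ to $0$ and has integral $-q^{12}/3$. The remaining contribution therefore equals $-\frac53q^{10}+\cO(q^{11})$ throughout. In both cases,
\begin{equation}
\label{eq:slopes}
-4q^8\le\text{initial slope}\le-q^8,
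\qquad
\text{final slope}\le-q^{10}.
\end{equation}
Moreover, \eqref{eq:bulk} and \eqref{eq:circle} show that the derivative of $\Phi$ in any direction $h\in\cH$ is $\cO(Kq^8)$.

\paragraph{Passing to the sample.}
Let $T=\lceil m^{1/3}\rceil$. The sets
\[
[\ell'(A\lambda_t)>s]\cap[A\bfe_h=\sigma],
\qquad 0\le t\le T,\quad s\in\R,\quad h\in\cH,\quad\sigma=\pm1,
\]
have at most $2(T+1)(m+1)^{K+1}$ traces on $m$ points. By \eqref{eq:vc} and Borel--Cantelli, almost surely their empirical and true measures differ by at most $m^{-1/3}$ for all large $m$. Integrating over $s\in[0,\beta_2]$, each directional derivative $\int\ell'(A\lambda_t)(A\bfe_h)\,d\hmu$ is then within $2\beta_2m^{-1/3}$ of its value under $\mu$.

For large $m$, any stage reached within $T$ rounds has $q^{-11}=\cO(T)$, and so $q^{-10}=\cO(m^{10/33})$. The sampling error is therefore $o(q^{10})$, uniformly over these stages. Dividing \eqref{eq:slopes} by $4$, each of their rounds $t\le T$ satisfies
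\[
q^8/5\le g_t\le2q^8,\qquad
\phi_t'(\alpha_t)<0,\qquad
\sup_{h\in\cH}\Big|\int\ell'(A\lambda_{t-1})(A\bfe_h)\,d\hmu\Big|=\cO(Kq^8).
\]
Hence $g_t/B_2\le q^4\le\alpha_t<\bar\alpha_t$, as option 2 requires, and the selection rule holds for a small enough constant $\rho$.

In the finitely many opening rounds, $-g_t$ and $\phi_t'(\alpha_t)$ converge to negative constants. Also $g_t/B_2\le2/6<\alpha_t$, and the supremum in the selection rule is at most $\beta_2$. After decreasing $\rho$ if necessary, these rounds too are valid for all large $m$, which proves the second claim. \qed

\end{document}
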